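# The Detection Boundary for Truncation Bias in Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component regression (PCR) rests on the hypothesis that the regression vector lies in the span of the $r$ leading population components. We determine when this hypothesis can be checked from data. Suppose there are $N$ Gaussian covariate vectors in dimension $p$, of which $n$ are labeled, and the $i$-th component has variance at least $\theta_i$ above a background of order one. We prove that the smallest detectable truncation bias is of order
$$\frac{\sqrt p}{n}\prod_{i=1}^r\Big(1+\frac{p}{N\theta_i^2}\Big)$$
whenever this quantity is at most one. The components, the background covariance and the link function are all unknown. Each component that is too weak for PCA to find costs one factor in the product. In particular, the hypothesis can be tested with $n=N\asymp p^{1-1/(2r+2)}$ samples, when the covariates alone can be indistinguishable from white noise. We also find the minimax rate for estimating the predictive-power coefficient of Wu et al. (2025) under a white background, and the exact condition for estimating it consistently under an unknown background.

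## 1 INTRODUCTION

This paper studies high-dimensional regression when the covariates have a few directions of large variance. PCR keeps those directions and discards the rest. Whether the discarded directions matter for the response is an old dispute (Jolliffe, 1982).

Wu et al. (2025) give the dispute a quantitative form. Their *predictive-power coefficient* $\kappa$ is the fraction of the squared norm of the regression vector that lies in the principal subspace. If $\kappa<1$, PCR has a *truncation bias*, which they reduce by a cross-fitted Tikhonov step called calibration. Their risk formula and optimal penalty depend on $\kappa$, and their analysis uses the true principal subspace. In practice neither is known. Can the data tell us whether there is any truncation bias to calibrate? Can they tell us $\kappa$?

The obstacle is that sample components differ from population components. Estimating a component of variance $\theta$ from $N\le p$ covariate vectors requires $\theta\gg p/N$. When $\theta\ll\sqrt{p/N}$, the component does not even appear in the sample spectrum. A response can therefore be fully explained by the leading population components and not at all by the leading sample components (Green and Romanov, 2024). Inspecting the residuals of PCR does not answer either question.

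We show that the components need not be found. Under the PCR hypothesis, the vector $\mathbb E[xy]$ is annihilated by a degree-$r$ polynomial in the covariance matrix, and this relation can be tested directly. Our contributions are the following.

1. We construct a test for truncation bias from cross-fitted calibration steps whose penalty may be negative. It needs no upper bound on the component variances and only a fourth moment of the response.
2. We prove a matching lower bound over all tests. This gives the detection boundary up to constants, uniformly in the sample sizes, the dimension and the component strengths.
3. We determine how well $\kappa$ can be estimated. Under an unknown background, testing $\kappa=1$ takes polynomially fewer samples than estimating $\kappa$.

### 1.1 Related Works

**Principal component regression.** Green and Romanov (2024) compute the limiting risk of PCR with estimated components, and Njaradi et al. (2026) study components learned from unlabeled data. Kim et al. (2026) and Lecoiu et al. (2026) compare PCR with other spectral filters. These papers concern the risk of predictors. We ask what the data reveal about the hypothesis behind PCR.

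**Adequacy of factor regression.** Fan et al. (2024) and Beyhum and Striaukas (2024) test factor regression against sparse alternatives, and Shi et al. (2025) also treat dense ones. These tests first estimate the factors, which must be strong enough to allow it. To our knowledge, no minimax boundary was known for weak components, and no test was known below the spectral threshold of Baik et al. (2005).

**Signal detection and signal strength.** If the covariance is known and the background is white, our problem is global testing in regression. Its boundary $\sqrt p/n$ is known (Ingster et al., 2010; Verzelen and Villers, 2010). The closest work in method is Kong and Valiant (2018), who estimate explained variance from $o(p)$ samples through unbiased estimates of spectral moments. We borrow that idea, and Theorem 2(b) parallels their results. The annihilating polynomial appears in Helland's (1990) account of partial least squares. The estimator in Theorem 2(a) follows the denoised method of moments of Wu and Yang (2020).

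**Negative penalties and weak spikes.** A high-dimensional background acts as an implicit ridge penalty, which a negative explicit penalty can offset (Kobak et al., 2020; Tsigler and Bartlett, 2023; see also Zhao, 2026). Weak spikes are known to be undetectable from covariates alone (Onatski et al., 2013; Perry et al., 2018), and Lemma 3 is a version of that fact. It does not suffice here, because with labels both of our hypotheses can be far from pure noise. We compare them through a block form of the Gaussian bidiagonalization of Silverstein (1985) and Dumitriu and Edelman (2002).

## 2 PROBLEM FORMULATION

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$ and $N-n\ge0$ further independent copies of $x$. We assume $x\sim\mathcal N(0,\Sigma)$ and use the spiked decomposition of Wu et al. (2025),
$$\Sigma=U\Sigma_sU^\top+V\Sigma_cV^\top,\qquad \Sigma_s=\operatorname{diag}(\ell_1,\dots,\ell_r).$$
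Here $[U,V]$ is orthogonal and the background $\Sigma_c$ is diagonal.

Let $b=\mathbb E[xy]$, and let $\gamma=\Sigma^{-1}b$ be the population least-squares vector. In a generalized linear model with coefficient $\gamma^*$, the vector $\gamma$ is a multiple of $\gamma^*$, because $\mathbb E[x\mid x^\top\gamma^*]$ is parallel to $\Sigma\gamma^*$. We write $\|v\|_M^2=v^\top Mv$, and $\Pi_U,\Pi_V$ for the projections onto the two subspaces.

**Definition 1.** The *truncation bias* and the *predictive-power coefficient* are
$$\tau=\|\Pi_V\gamma\|_\Sigma^2,\qquad \kappa=\frac{\|\Pi_U\gamma\|^2}{\|\gamma\|^2}.$$

Thus $\tau$ is the excess risk of population PCR over the best linear predictor. For $\gamma\ne0$, we have $\tau=0$ exactly when $\kappa=1$.

Fix $r\ge1$ and a constant $L\ge12r^2$, and let $p\ge2r$. For $\theta_1\ge\dots\ge\theta_r\ge2$, let $\mathcal P(\theta)$ be the set of laws of $(x,y)$ with
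$$\ell_i\ge\theta_i\quad(i\le r),\qquad L^{-1}I\preceq\Sigma_c\preceq I,\qquad \mathbb Ey^4\le L .$$
The $\theta_i$ may depend on $n,N,p$ in any way. Within $\mathcal P(\theta)$ we test
$$H_0:\tau=0\qquad\text{against}\qquad H_1:\tau\ge\rho .$$

## 3 METHOD

Under $H_0$ we have $\prod_{i\le r}(I-\Sigma/\ell_i)\,b=0$. Under $H_1$, no polynomial whose roots lie above the background spectrum annihilates $b$. One could substitute independent sample covariances for $\Sigma$ and search over the roots, but a factor aimed at a weak component would amplify the noise along a strong one. We therefore first cap all components at a level $\zeta\asymp1+\sqrt{p/N}$.

Let $\hat b$ and $\hat b'$ be the averages of $xy$ over two disjoint groups of $\lfloor n/4\rfloor$ labeled samples. From the remaining covariates, form $2r+3$ disjoint blocks of size $m=\lfloor N/(4r+6)\rfloor$. For each block, let $Y$ be its $m\times p$ data matrix divided by $\sqrt m$.

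**Step 1: choice of penalty.** Using the first block, set
$$\zeta=40C_0\big(1+\sqrt{p/m}\big),\qquad \lambda=\zeta-\lambda_{\min}(YY^\top),$$
where $C_0\ge1$ is the absolute constant in (F2) of Section A. For every other block, set
$$P=Y^\top(YY^\top+\lambda I)^{-1}Y,\qquad A=I-P,$$
with a pseudoinverse if necessary. The matrix $A$ is the map that a centered Tikhonov step applies to its initial estimate. When $p\gg N$ the penalty $\lambda$ is negative, and it cancels the implicit penalty of the background.

**Step 2: repeated calibration.** Using $r+1$ blocks, compute
$$v_0=A_0\hat b,\qquad v_k=\zeta P_kv_{k-1}\quad(1\le k\le r).$$
Compute $v_0',\dots,v_r'$ in the same way from $\hat b'$ and the last $r+1$ blocks.

**Step 3: cross product and search.** Define $q_k(t)$ by $\prod_{i\le r}(1-t_iz)=\sum_{k=0}^rq_k(t)z^k$, and put $\bar t_i=1.3/\theta_i+2/\zeta$. Our statistic is
$$\hat T=\min_{0\le t_i\le\bar t_i}\Big\langle\sum_kq_k(t)v_k,\ \sum_kq_k(t)v_k'\Big\rangle .$$
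This is a minimization over $r$ variables. No principal component is computed.

## 4 ANALYSIS OF THE DETECTION BOUNDARY

### 4.1 Rates for Testing and Estimation

Define
$$\rho_*=\frac{\sqrt p}{n}\prod_{i=1}^r\Big(1+\frac{p}{N\theta_i^2}\Big).$$

**Theorem 1 (Detection boundary).** *Fix $\alpha\in(0,1/2)$. There are constants $c,C,n_0>0$, depending only on $r,L,\alpha$, such that the following hold for all $N\ge n\ge n_0$, all $p\ge2r$ and all $\theta$.*

*(a) Under every law in $\mathcal P(\theta)$, with probability at least $1-\alpha$,*
$$c\tau-C\rho_*\le\hat T\le C\tau+C\rho_* .$$
*Hence the test that rejects when $\hat T>C\rho_*$ has level $\alpha$, and it has power at least $1-\alpha$ whenever $\tau>(2C/c)\rho_*$.*

*(b) If $\rho\le c\min\{\rho_*,1\}$, then for every test the worst-case type I and type II errors sum to at least $1-\alpha$. This holds even if $\Sigma_c=I$ and $y$ follows a Gaussian linear model with unknown noise variance.*

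Replacing $y$ by its sign multiplies $b$ by a constant in our construction, so part (b) also holds for probit regression.

For estimation we consider bounded spectra, as in the simulations of Wu et al. (2025). Let $\mathcal Q$ be the set of laws in $\mathcal P(2,\dots,2)$ with $\|\Sigma\|\le L$ and $\|\gamma\|\ge1/L$. Let $\mathcal Q_0\subset\mathcal Q$ consist of those with $\Sigma_c=I$.

**Theorem 2 (Estimating $\kappa$).**

*(a) Up to constants depending only on $r$ and $L$,*
$$\inf_{\hat\kappa}\sup_{\mathcal Q_0}\mathbb E|\hat\kappa-\kappa|\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt p}{n}\Big(1+\frac pN\Big)^r\Big\}.$$

*(b) Along any sequence of $(n,N,p)$, we have $\inf_{\hat\kappa}\sup_{\mathcal Q}\mathbb E|\hat\kappa-\kappa|\to0$ if and only if*
$$\frac{\sqrt p}{n}\Big(1+\frac pN\Big)^k\to0\quad\text{for every fixed }k.$$

Both theorems are proved in the Supplementary Materials.

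### 4.2 Implications

**The cost of an unknown subspace.** The factor $\sqrt p/n$ is the boundary when $\Sigma$ is known. A component with $\theta_i\gtrsim\sqrt{p/N}$ changes it only by a constant. This includes the range $\sqrt{p/N}\ll\theta_i\ll p/N$, in which the direction of the component cannot be estimated. Each weaker component multiplies the boundary by $p/(N\theta_i^2)$.

**Testing with $o(p)$ samples.** Suppose that only an eigengap is assumed, so $\theta_i=2$, and that $N=n$. For $\rho$ below a small constant, the necessary and sufficient sample size is
$$n\asymp\max\Big\{\frac{\sqrt p}{\rho},\ \Big(\frac{p^{\,r+1/2}}{\rho}\Big)^{1/(r+1)}\Big\}.$$
For fixed $\rho$ this is $p^{3/4}$ with one component and $p^{5/6}$ with two. At these sample sizes, covariates with bounded spikes in random directions and a white background are indistinguishable from white noise (Lemma 3).

**Unlabeled data.** Wu et al. (2025) learn the subspace from unlabeled features in their image experiment. For checking the PCR hypothesis, unlabeled data improve the rate until $N\asymp p/\theta_r^2$ and no further. From that point, order $\sqrt p/\rho$ labels suffice for every fixed $r$.

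**Testing and estimating $\kappa$.** For $N=n\to\infty$ and an unknown background, $\kappa$ can be estimated consistently exactly when $p\le n^{1+o(1)}$. This covers every fixed ratio $p/n$, including ratios at which PCA fails. Testing $\kappa=1$ remains possible up to $p\asymp n^{1+1/(2r+1)}$.

**Why the boundary is a product.** In the lower bound, the response is correlated with the first of a chain of $r+1$ hidden features. The two hypotheses differ only at the far end of the chain. Evidence must pass through every link, and a link of strength $\theta_i$ transmits a fraction of order $N\theta_i^2/p$ of the squared signal.

## 5 DISCUSSION AND CONCLUSION

We have found the minimax boundary for detecting truncation bias, and a test that attains it without estimating the principal subspace.

The analysis assumes Gaussian covariates and a fixed rank. The test uses the lower bounds $\theta_i$ and the normalization $\|\Sigma_c\|\le1$. Our constants are conservative, and we report no experiments. Exact constants, growing $r$ and non-Gaussian designs remain open.

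---

# Supplementary Materials

Section A lists the standard facts we use. Section B proves four lemmas, and Section C deduces the theorems. Unmarked matrix norms are operator norms.

## A RANDOM MATRIX THEORY

**(F1) Gaussian Poincaré inequality.** A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

**(F2) Gram matrices.** Let $Z$ be a standard Gaussian matrix with $m$ rows and at most $p$ columns, and let $0\preceq\Sigma_c\preceq I$. For an absolute constant $C_0\ge1$, with probability at least $1-2e^{-m}$,
$$\|Z\Sigma_cZ^\top/m-(\operatorname{tr}\Sigma_c/m)I\|\le C_0(1+\sqrt{p/m}).$$
If $\Phi\in\mathbb R^{m\times r}$ has independent $\mathcal N(0,1/m)$ entries, then $\|\Phi^\top\Phi-I\|\le1/20$ with probability at least $1-C_re^{-cm}$. Both statements follow from Bernstein's inequality and a net (Vershynin, 2018, Chapters 2 and 4).

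**(F3) Random frames.** Let $F,F'$ be independent uniform orthonormal $p\times d$ frames, with $p\ge2d$, and let $R=F^\top F'$. Then $R$ and $-R$ have the same law, and $\sqrt p\|R\|_F$ is sub-Gaussian with a constant depending only on $d$. Moreover, $\det(I-R^\top R)$ is distributed as a product of independent $\mathrm{Beta}\big(\frac{p-d-i+1}2,\frac d2\big)$ variables, $i=1,\dots,d$ (Muirhead, 1982, Chapter 11). Hence $\mathbb E\det(I-R^\top R)^{-N}\to1$ when $d$ is fixed and $N/p\to0$.

**(F4) Shifts of a Wishart matrix.** Let $W$ be a white Wishart matrix of fixed size with $q\to\infty$ degrees of freedom. Then $(W-qI)/\sqrt q$ converges in total variation to a nondegenerate Gaussian law on symmetric matrices (Bubeck et al., 2016). Hence $\mathrm{TV}(W+\Delta,W+\Delta')\to0$ for deterministic symmetric $\Delta,\Delta'$ with $\|\Delta-\Delta'\|=o(\sqrt q)$.

## B ADDITIONAL LEMMAS

For the first lemma, work in the basis $[U,V]$. A block has the form $Y=[\Phi\Sigma_s^{1/2},\,Z\Sigma_c^{1/2}/\sqrt m]$, with $\Phi$ and $Z$ as in (F2). Put $K=Z\Sigma_cZ^\top/m$ and $s=\operatorname{tr}\Sigma_c/m$.

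Let $\psi$ equal $1$ on $[0,\frac12]$, equal $0$ on $[1,\infty)$, and be linear in between. Define a cutoff, used only in the analysis, by
$$\chi=\psi\big(10\|\Phi^\top\Phi-I\|\big)\,\psi\big(20\|K-sI\|/\zeta\big).$$
By (F2), $\chi=1$ with probability at least $1-Ce^{-cm}$. Let $D=\min(\Sigma,\zeta)$, with the minimum taken eigenvalue by eigenvalue.

**Lemma 1 (One calibration block).** *Suppose that $\lambda$ is deterministic with $|\lambda+s-\zeta|\le\zeta/40$, and that $\mathbb E\chi\ge0.99$. Let $B=\chi\zeta P$.*

1. *The matrix $\mathbb EB$ is diagonal. Its entries satisfy $1/\bar t_i\le\tilde\ell_i\le\zeta$ for $i\le r$, and $0\le\tilde\ell_j\le10/9$ for $j>r$.*
2. *For every fixed $v$, $\operatorname{Cov}(Bv)\preceq C\|v\|_D^2D/m$.*
3. *We have $\|\mathbb E[\chi A\hat b]\|_D\le C\zeta$ and $\operatorname{Cov}(\chi A\hat b)\preceq CD/n$.*

*Proof.* **Bounds on the event $\{\chi>0\}$.** Put $W=K+\lambda I$ and $G=(W+\Phi\Sigma_s\Phi^\top)^{-1}$, so that $P=Y^\top GY$. Then
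$$0.9\zeta I\preceq W\preceq1.1\zeta I,\qquad M:=\Phi^\top W^{-1}\Phi\succeq\frac{0.8}{\zeta}I,\qquad \|YV\|^2=\|K\|\le\zeta^2.$$
In particular $0\preceq G\preceq I/(0.9\zeta)$. The Woodbury identity gives
$$GYU\Sigma_s^{1/2}=W^{-1}\Phi(\Sigma_s^{-1}+M)^{-1},\qquad U^\top AU=(I+\Sigma_s^{1/2}M\Sigma_s^{1/2})^{-1}.$$
Since $V^\top AU=-(YV)^\top GYU$, it follows that
$$\|GY\Sigma^{1/2}\|\le C,\qquad 0\preceq U^\top AU\preceq(I+0.8\Sigma_s/\zeta)^{-1},\qquad\|V^\top AU\Sigma_s^{1/2}\|\le C\zeta.\tag{1}$$

Define the seminorm $[v]=\zeta\|GYv\|+\|Av\|_\Sigma$. By (1),
$$[v]\le C(\|v\|_\Sigma+\|Yv\|)\ \text{ for all }v,\qquad [v]\le C\zeta\|v\|_{\Sigma^{-1}}\ \text{ for }v\in\operatorname{span}U.\tag{2}$$
Also $v^\top Pv\le\|Yv\|^2/(0.9\zeta)$ for all $v$, and $v^\top Pv\le\|v\|^2$ for $v\in\operatorname{span}U$.

Split $v=v_>+v_\le$ along the eigenvalues of $\Sigma$ that are above $\zeta$ and at most $\zeta$. Apply the bounds for $\operatorname{span}U$ to $v_>$ and the general bounds to $v_\le$. This gives
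$$[v]+(\zeta v^\top Pv)^{1/2}\le C(\|v\|_D+\|Yv_\le\|),\qquad\text{where }\ \mathbb E\|Yv_\le\|^4\le3\|v\|_D^4.\tag{3}$$

**Part 1.** Changing the sign of a column of $Y$ preserves its law and leaves $G$ and $\chi$ unchanged. Hence $\mathbb EB$ is diagonal. For $j>r$ we have $\tilde\ell_j\le\mathbb E\|Ye_j\|^2/0.9\le10/9$. For $i\le r$, (1) gives
$$\zeta\ge\tilde\ell_i\ge0.99\,(1.25/\ell_i+1/\zeta)^{-1}\ge1/\bar t_i .$$

**Part 2.** Differentiation gives $dP=A\,dY^\top GY+Y^\top G\,dY\,A$. Take gradients with respect to the standard Gaussian matrix $\sqrt m\,Y\Sigma^{-1/2}$. On $\{\chi>0\}$,
$$\|\nabla(w^\top Pv)\|_F\le\frac{[v][w]}{\zeta\sqrt m},\qquad \|\nabla\chi\|_F\le\frac{C(\|\Phi\|+\|YV\|/\zeta)}{\sqrt m}\le\frac C{\sqrt m}.\tag{4}$$
Since $P\succeq0$, we have $|w^\top Pv|^2\le(w^\top Pw)(v^\top Pv)$. Now (F1), (3) and (4) give $\operatorname{Var}(w^\top Bv)\le C\|v\|_D^2\|w\|_D^2/m$.

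**Part 3.** We have $\|b\|_{\Sigma^{-1}}^2\le\mathbb Ey^2\le C$, so $|w^\top Ab|\le C[w]$. By (3), $|w^\top\mathbb E[\chi Ab]|\le C\|w\|_D$ for all $w$. Thus the mean has bounded $D^{-1}$-norm, and its $D$-norm is at most $C\zeta$.

By Cauchy–Schwarz, $\operatorname{Cov}\hat b\preceq C\Sigma/n$. So the variance of $\chi w^\top A\hat b$ given $Y$ is at most $C\chi^2[w]^2/n$. Next, (2) gives $[b]\le C(\zeta+\|Y\Pi_Vb\|)$, and $\mathbb E\|Y\Pi_Vb\|^4\le C$. By (F1), (3) and (4), $\operatorname{Var}(\chi w^\top Ab)\le C\|w\|_D^2/m$. Add the two contributions and use $m\ge cn$. ∎

The next lemma is the classical bound for a known covariance (Ingster et al., 2010; Verzelen and Villers, 2010).

**Lemma 2 (Known covariance).** *Let $(x,y)$ be centered Gaussian with $\operatorname{Cov}x=I_q$ and $\operatorname{Var}y=1$. Compare $b=0$ with $b$ uniform on the sphere $\|b\|^2=\rho$. For every $\alpha>0$ there is $c>0$ such that the two laws of the data are within $\alpha$ in total variation whenever $\rho\le c\min\{1,\sqrt q/n\}$.*

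*Proof.* The unlabeled data carry no information. Let $R$ be the inner product of two independent uniform unit vectors. For $\rho\le1/2$, the second moment of the likelihood ratio is $\mathbb E(1-\rho R)^{-n}\le\mathbb Ee^{2n\rho|R|}$. This tends to $1$ as $n\rho/\sqrt q\to0$, because $\sqrt qR$ is sub-Gaussian. ∎

**Lemma 3 (Hidden columns).** *Fix $d$. Let $H\in\mathbb R^{N\times d}$ have mean $M$ and independent nondegenerate Gaussian rows with covariances at most $vI$, where $v\ge1$. Let $Z\in\mathbb R^{N\times(p-d)}$ be an independent standard Gaussian matrix. If $Nv^2/p\to0$ and $\|M\|_F^2=o(\sqrt p)$, then $HH^\top+ZZ^\top$ is within $o(1)$ in total variation of a white Wishart matrix with $p$ degrees of freedom.*

*Proof.* We have $\mathbb E\|H\|_F^2=o(p/v)$. So for some $\delta\to0$, the event $\mathcal A=\{\|H\|_F^2\le\delta p/v\}$ has probability tending to $1$. Condition $H$ on $\mathcal A$, and let $f$ be its density relative to the standard Gaussian law.

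Multiply $[H,Z]$ on the right by a uniform orthogonal matrix. This preserves the Gram matrix. The likelihood ratio of the result against a standard Gaussian matrix $X$ is $\mathbb E_Ff(XF)$, where $F$ is a uniform frame. It suffices to show that its second moment tends to $1$.

That moment equals $\mathbb E\prod_{i\le N}k_R(h_i,h_i')$. Here $h_i$ and $h_i'$ are the rows of two independent copies of the conditioned $H$, and $R$ is as in (F3). The kernel $k_R$ is the joint density of two standard Gaussian vectors with cross-covariance $R$, divided by the product of their marginal densities.

For $\sigma\in[0,1)$ and scalars $u,u'$,
$$\frac{2\sigma uu'-\sigma^2(u^2+u'^2)}{2(1-\sigma^2)}=\frac{\sigma uu'}{1+\sigma}-\frac{\sigma^2(u-u')^2}{2(1-\sigma^2)}\le\frac{\sigma uu'}{1+\sigma}.$$
Apply this in the singular vector bases of $R$. With $\tilde R=R\,(I+(R^\top R)^{1/2})^{-1}$, we obtain
$$\prod_ik_R(h_i,h_i')\le\det(I-R^\top R)^{-N/2}\exp\langle\tilde R,H^\top H'\rangle .$$
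The matrices $\tilde R$ and $-\tilde R$ have the same law, and $\|\tilde R\|_F\le\|R\|_F$. By Cauchy–Schwarz in $R$ and (F3), the second moment is at most
$$(1+o(1))\ \mathbb E\big[\mathbf 1_{\mathcal A}(H)\exp(C\|H^\top H'\|_F^2/p)\big],$$
where $H$ and $H'$ are now unconditioned.

Finally,
$$H^\top H'=M^\top M+(H-M)^\top M+H^\top(H'-M).$$
The first term has squared norm $o(p)$. The second is a centered Gaussian $d\times d$ matrix whose entries have variance at most $v\|M\|_F^2=o(p)$. Given $H\in\mathcal A$, the third is centered Gaussian with entry variances at most $\delta p$. So the expectation tends to $1$. ∎

The last lemma is the main step of the lower bounds. Let $\Pi_l$ denote the projection of $\mathbb R^{k+1}$ onto its first $l$ coordinates.

**Lemma 4 (The far end of a chain).** *Fix $k\ge1$ and let $d=k+1$. Consider a sequence of problems with $0<\beta\le1/2$ and $1\le\vartheta_1\le\dots\le\vartheta_k$. Let $J^0,J^1\succeq-I/2$ be symmetric tridiagonal $d\times d$ matrices with the same leading $k\times k$ block. Assume $\|J^h\Pi_l\|=O(\vartheta_l)$ for $l\le k$, and $\|J^h\|=O(\vartheta_k)$.*

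*Under hypothesis $h\in\{0,1\}$, draw one uniform orthonormal frame $F\in\mathbb R^{p\times d}$. Then sample the data from the centered Gaussian law with*
$$\operatorname{Var}y=1,\qquad b=\beta Fe_1,\qquad\Sigma=I+FJ^hF^\top .$$
*Suppose that*
$$\frac{N\vartheta_k^2}{p}\to0\qquad\text{and}\qquad\frac{n\beta^2}{\sqrt p}\prod_{l=1}^k\frac{N\vartheta_l^2}{p}\to0.\tag{5}$$
*Then the total variation distance between the two laws of the data tends to $0$.*

*Proof.* **Step 1: reduction to a Gram matrix.** The label vector $\mathbf y$ has the same law under both hypotheses. We condition on it and may assume $\|\mathbf y\|^2=O(n)$.

Rotate the labeled rows so that $\mathbf y$ becomes $\|\mathbf y\|e_1$. The first row, which we call a *probe*, has mean $\|\mathbf y\|b$ and covariance $\Sigma-bb^\top$. The other labeled rows form a *pool* of centered rows with covariance $\Sigma-bb^\top$. The unlabeled rows form a second pool with covariance $\Sigma$. Given $F$, all rows are independent.

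Enlarge both pools to $N+2^k$ rows, which can only increase the distance. By rotation invariance, the Gram matrix of all the rows is sufficient. Its law does not depend on $F$, so we fix $F$.

**Step 2: an exact recursion.** We describe stages $l=1,\dots,k+1$. At stage $l$, conditionally on the past, the rows are independent Gaussian vectors in a subspace of dimension $p_l=p-O(1)$. Their law is described by a $p\times d$ matrix $F$ with columns in that subspace, and by matrices $\Omega=F^\top F\preceq I$, $\Theta_1$, $\Theta_2$ and $\mu$:

- Pool $g\in\{1,2\}$ is a matrix $X_g$ of centered rows with covariance $I+F\Theta_gF^\top$ on the subspace.
- There are $2^{l-1}$ probes, which form the columns of a matrix $\Xi$ with mean $F\mu$. Each has one of the two pool covariances.

At stage $1$ we have $\Omega=I$, $\Theta_1=J^h-\beta^2e_1e_1^\top$, $\Theta_2=J^h$ and $\mu=\beta\|\mathbf y\|e_1$.

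To pass to the next stage, put
$$\Gamma=\Xi^\top\Xi,\qquad Q=\Xi\Gamma^{-1/2},\qquad a=F^\top Q,\qquad Z_g=X_gQ .$$
Let $\Xi_\parallel$ be the projection of $\Xi$ onto a $d$-dimensional part of the current subspace that contains the range of $F$, and let $\Delta=\Xi_\parallel^\top\Xi_\parallel$. Then $\Gamma$ is $\Delta$ plus an independent white Wishart matrix with $p_l-d$ degrees of freedom. Given $\Xi$, the rows of $Z_g$ are independent $\mathcal N(0,T_g)$, where
$$T_g=I+a^\top\Theta_ga .$$

Project the rows of each pool onto the orthogonal complement of the range of $Q$. Then change the row basis of pool $g$ to an orthonormal basis, determined by $Z_g$, that begins with the columns of $Z_g(Z_g^\top Z_g)^{-1/2}$. The first $2^{l-1}$ rows of each pool become the new probes. Gaussian conditioning on $Z_g$ shows that the new rows have the stated form, with $F'=(I-QQ^\top)F$ and
$$\Omega'=\Omega-aa^\top,\qquad \Theta_g'=\Theta_g-\Theta_gaT_g^{-1}a^\top\Theta_g,\qquad \mu'=\big[\Theta_gaT_g^{-1}(Z_g^\top Z_g)^{1/2}\big]_{g=1,2}.\tag{6}$$

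The old Gram matrix is a function of $\Gamma$, $Z_1$, $Z_2$ and the new Gram matrix, and this function does not depend on $h$. It therefore suffices to compare the laws of the list
$$(\Gamma,Z_1,Z_2)\text{ at stages }1,\dots,k,\quad\text{followed by the Gram matrix at stage }k+1.\tag{7}$$

**Step 3: a deterministic recursion.** Start from the same initial values and run (6) with
$$\bar\Delta=\bar\mu^\top\bar\Omega\bar\mu,\qquad \bar a=\bar\Omega\bar\mu(pI+\bar\Delta)^{-1/2},\qquad \bar T_g=I+\bar a^\top\bar\Theta_g\bar a,$$
and with $N\bar T_g$ in place of $Z_g^\top Z_g$. We show that the random recursion stays close to this one.

Put $\vartheta=\vartheta_k$, $S=\sqrt{N+\vartheta}$ and $\varepsilon=\sqrt\vartheta/S$. Then $(2N)^{-1/2}\le\varepsilon\le1$, and (5) gives $\vartheta S^2/p\to0$. Say that a matrix $X$ *has scale* $u$ if $\|\bar X\|=O(u)$ and $\|X-\bar X\|=O_P(\varepsilon u)$. Scales multiply under products. We claim that, at every stage, $\Omega$, $\Theta_g$ and $\mu$ have scales $1$, $\vartheta$ and $S$ respectively.

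The claim holds at stage $1$, because $n\le N$. Assume it at stage $l$.

- We have $\|\Xi_\parallel-F\mu\|=O_P(\sqrt\vartheta)=O_P(\varepsilon S)$. So $F^\top\Xi$ has scale $S$ around $\bar\Omega\bar\mu$, and $\Delta$ has scale $S^2$.
- We have $\Gamma/p=I+\bar\Delta/p+O_P(\varepsilon)$ and $\Gamma/p\to I$ in probability. So $a$ has scale $S/\sqrt p$.
- Hence $T_g-I$ has scale $\vartheta S^2/p=o(1)$.
- We have $(Z_g^\top Z_g/N)^{1/2}=\bar T_g^{1/2}+O_P(\varepsilon)$.

By (6), the increments of $\Omega$ and $\Theta_g$ have scales $S^2/p=o(1)$ and $\vartheta^2S^2/p=o(\vartheta)$. The matrix $\mu'$ has scale $\vartheta S\sqrt{N/p}=o(S)$. This proves the claim.

Consequently,
$$\|\Delta-\bar\Delta\|=O_P(\sqrt\vartheta\,S)=o_P(\sqrt p),\qquad N\|T_g-\bar T_g\|^2=O_P\Big(\frac{N\vartheta^2}{p}\cdot\frac{\vartheta S^2}{p}\Big)=o_P(1).$$
By (F4), the law of $\Gamma$ given the past and $\Xi_\parallel$ is within $o_P(1)$ in total variation of $\bar\Delta$ plus a white Wishart matrix. The Kullback–Leibler divergence between $\mathcal N(0,T_g)$ and $\mathcal N(0,\bar T_g)$ is $O_P(\|T_g-\bar T_g\|^2)$. By Pinsker's inequality, the law of $(Z_1,Z_2)$ given the past and $\Xi$ is within $o_P(1)$ of the law with independent $\mathcal N(0,\bar T_g)$ rows.

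**Step 4: the recursion advances one coordinate per stage.** We claim that at each stage $l\le k$:

- $\bar\mu$ is supported on its first $l$ rows;
- $\bar\Omega-I$ and $\bar\Theta_g-J^h$ are supported on their leading $l\times l$ blocks;
- these matrices do not depend on $h$, and $\|\bar\Theta_g-J^h\|=O(\vartheta_l)$.

This is true for $l=1$. Suppose it holds at stage $l$. Then $\bar\Delta$ and $\bar a=\Pi_l\bar a$ do not depend on $h$. Neither does $\bar T_g$, since it involves only the leading $l\times l$ block of $J^h$.

By tridiagonality, $\bar\Theta_g\bar a$ is supported on its first $l+1$ rows, and it does not depend on $h$ when $l<k$. Its norm is $O(\vartheta_l\|\bar a\|)$, so the increment of $\bar\Theta_g$ has norm $O(\vartheta_l^2S^2/p)=o(\vartheta_l)$. The claim at stage $l+1\le k$ now follows from (6).

Since $\|\bar a\|=O(\|\bar\mu\|/\sqrt p)$, we also obtain $\|\bar\mu'\|=O(\vartheta_l\sqrt{N/p}\,\|\bar\mu\|)$ for every $l\le k$. At stage $k+1$, condition (5) therefore gives
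$$\|\bar\mu\|^2=O\Big(n\beta^2\prod_{l\le k}\frac{N\vartheta_l^2}p\Big)=o(\sqrt p).$$

**Step 5: the last stage.** By Steps 3 and 4, at stage $k+1$ we have $\|\mu\|^2\le2\|\bar\mu\|^2+O_P(\vartheta)=o_P(\sqrt p)$. There are $O(N)$ rows. They are standard Gaussian outside a $d$-dimensional subspace, and their covariances have norm $O_P(\vartheta)$. By Lemma 3, the conditional law of their Gram matrix is within $o_P(1)$ of a white Wishart law.

Thus each entry of the finite list (7), conditionally on information that includes the earlier entries, is within $o_P(1)$ of a deterministic law. Coupling the entries one at a time shows that the list is within $o(1)$ of the product of those laws. By Step 4, this product is the same for $h=0$ and $h=1$. ∎

## C MAIN THEOREMS

### C.1 Proof of Theorem 1(a)

In the first block, $YY^\top$ is $K$ plus a positive semidefinite matrix of rank $r<m$. Its smallest eigenvalue therefore lies between the extreme eigenvalues of $K$. By (F2), $|\lambda+s-\zeta|\le\zeta/40$ with probability at least $1-2e^{-m}$. Condition on such a $\lambda$.

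In the other blocks, replace $A$ and $P$ by $\chi A$ and $\chi P$. For $n_0$ large, these two reductions fail with total probability at most $\alpha/2$, and Lemma 1 applies. We have
$$\mathbb Ev_k=(\mathbb EB)^k\big((\mathbb E\chi)I-\mathbb EB/\zeta\big)b,\qquad \|\mathbb Ev_k\|_D\le C\zeta^{k+1}.$$

**Fluctuations.** Let $\Lambda_k=\operatorname{Cov}v_k$. By independence and Lemma 1,
$$\Lambda_k\preceq(\mathbb EB)\Lambda_{k-1}(\mathbb EB)+\frac Cm\Big(\|\mathbb Ev_{k-1}\|_D^2+\operatorname{tr}(D\Lambda_{k-1})\Big)D .$$
Note that $\operatorname{tr}D^2\le p+r\zeta^2\le Cp$ and $p/m\le\zeta^2$. Induction gives $\Lambda_k\preceq C\zeta^{2k}D/n$, and hence
$$\|\Lambda_k\|_F\le C\zeta^{2k}\sqrt p/n .$$

Put $\xi_k=v_k-\mathbb Ev_k$ and $\xi_k'=v_k'-\mathbb Ev_k$. Let $\Pi$ project onto the span of $\mathbb Ev_0,\dots,\mathbb Ev_r$. Then
$$\mathbb E\langle\xi_k,\xi_l'\rangle^2=\operatorname{tr}(\Lambda_k\Lambda_l),\qquad \mathbb E\|\Pi\xi_k\|^2\le(r+1)\|\Lambda_k\|_F.$$
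By Markov's inequality, with probability at least $1-\alpha/2$, all the quantities
$$\zeta^{-k-l}|\langle\xi_k,\xi_l'\rangle|,\qquad\zeta^{-2k}\|\Pi\xi_k\|^2,\qquad\zeta^{-2k}\|\Pi\xi_k'\|^2$$
are at most $C\sqrt p/n$. For every admissible $t$,
$$\Big(\sum_k|q_k(t)|\zeta^k\Big)^2=\prod_i(1+t_i\zeta)^2\le C\prod_i\Big(1+\frac p{N\theta_i^2}\Big).$$

Let $T(t)$ be the inner product minimized in $\hat T$, and let $u(t)=\sum_kq_k(t)\mathbb Ev_k$. On the event above, simultaneously for all admissible $t$,
$$\big|T(t)-\|u(t)\|^2\big|\le C\sqrt{\rho_*}\,\|u(t)\|+C\rho_*\le\tfrac12\|u(t)\|^2+C'\rho_* .\tag{8}$$

**Means.** The $j$-th coordinate of $u(t)$ is
$$b_j\,(\mathbb E\chi-\tilde\ell_j/\zeta)\prod_i(1-t_i\tilde\ell_j).$$
Since $\zeta\ge40$, we have $\bar t_i\le0.7$. For $j>r$, the factor multiplying $b_j$ therefore lies in $[0.9(2/9)^r,1]$. Also $\tau/L\le\|\Pi_Vb\|^2\le\tau$. Hence $\|u(t)\|^2\ge c\tau$ for every admissible $t$.

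The choice $t_i=1/\tilde\ell_i$ is admissible by Lemma 1. It makes the first $r$ coordinates vanish, so it gives $\|u(t)\|^2\le\tau$. Combining both bounds with (8) proves part (a). ∎

### C.2 Proof of Theorem 1(b)

Suppose that no constant $c$ works. Then there is a sequence of problems with $\rho/\min\{\rho_*,1\}\to0$, and tests whose errors sum to less than $1-\alpha$. Pass to a subsequence on which every $N\theta_i^2/p$ converges in $[0,\infty]$.

Let $k$ be the number of indices with limit $0$, and put $\vartheta_l=\theta_{r+1-l}$ for $l\le k$. The other factors of $\rho_*$ stay bounded, so
$$\rho\to0,\qquad\frac{n\rho}{\sqrt p}\prod_{l\le k}\frac{N\vartheta_l^2}p\to0.\tag{9}$$
Let the first $r-k$ coordinates of $x$ have variances $\theta_1,\dots,\theta_{r-k}$ and be independent of everything else. On the remaining coordinates we construct mixtures over $H_0$ and $H_1$ whose distance tends to $0$. This gives the contradiction.

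If $k=0$, use Lemma 2 with $q=p-r\ge p/2$.

If $k\ge1$, put $w_l=k^2\vartheta_l$ and define matrices on $\mathbb R^{k+1}$ by
$$J^1=\sum_{l=1}^kw_l(e_l-e_{l+1})(e_l-e_{l+1})^\top,\qquad J^0=\Pi_kJ^1\Pi_k.\tag{10}$$
Thus $J^1$ is the Laplacian of a weighted path. Both matrices are positive semidefinite and tridiagonal of rank $k$. They satisfy $\|J^h\Pi_l\|\le4w_l$ and $\|J^h\|\le4w_k$.

Their common leading block is $E^\top\operatorname{diag}(w)E$, where $E$ has $1$ on the diagonal and $-1$ just above it. Since $\|E^{-1}\|\le k$, the $l$-th smallest eigenvalue of this block is at least $w_l/k^2=\vartheta_l$. By interlacing, the nonzero eigenvalues of $J^1$ obey the same lower bounds.

Take $\beta^2=(k+1)\rho$ in Lemma 4. Both resulting laws belong to $\mathcal P(\theta)$, have $\Sigma_c=I$, and follow a Gaussian linear model.

- For $h=0$, the vector $e_1$ lies in the range of $J^0$, so $\tau=0$.
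- For $h=1$, the kernel of $J^1$ is spanned by the constant vector, so $\tau=\beta^2/(k+1)=\rho$.

By (9), Lemma 4 applies in dimension $p-r+k$, and the distance between the mixtures tends to $0$. ∎

### C.3 Proof of Theorem 2

Let $\nu$ be the spectral measure of $\Sigma$ at $b$, so that $\int z^j\,d\nu=b^\top\Sigma^jb$. Then
$$\kappa=\frac{\int_{[2,L]}z^{-2}\,d\nu}{\int z^{-2}\,d\nu},\qquad \int z^{-2}\,d\nu=\|\gamma\|^2\ge L^{-2}.\tag{11}$$

**Moment estimates.** Fix $k$. We may assume that $n$ exceeds a constant depending on $k$. Set $v_0=\hat b$ and $v_j=Y_j^\top Y_jv_{j-1}$ for $j\le k$, using independent blocks of size $m\asymp N$. Form independent copies $v_j'$.

We have $\mathbb Ev_j=\Sigma^jb$. Since $\operatorname{Cov}(Y^\top Yv)\preceq2\|v\|_\Sigma^2\Sigma/m$ and $\|\Sigma\|\le L$, the covariance recursion of Section C.1 gives $\operatorname{Cov}v_j\preceq C(1+p/N)^jI/n$. For $i,j\le k$, it follows that
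$$\mathbb E\Big|\langle v_i,v_j'\rangle-\int z^{i+j}d\nu\Big|\le C\Big[\frac{(1+p/N)^{k/2}}{\sqrt n}+\frac{\sqrt p}n\Big(1+\frac pN\Big)^k\Big]\le C'\Big[\frac1{\sqrt n}+\frac{\sqrt p}n\Big(1+\frac pN\Big)^k\Big].\tag{12}$$
The last step uses $\sqrt p/n\ge n^{-1/2}$ when $p\ge N$.

**Upper bound in (a).** Take $k=r$. Consider the compact set of measures supported on $\{1\}$ and at most $r$ points of $[2,L]$, with mass at most $L^2$ and with the lower bound in (11). This set contains $\nu$. Let $\hat\nu$ be a member whose moments of orders $0,\dots,2r$ are closest to the estimates in maximum norm. These moments differ from those of $\nu$ by at most twice the largest estimation error.

The signed measure $\hat\nu-\nu$ has at most $2r+1$ atoms. Both integrands in (11) agree on $\{1\}\cup[2,L]$ with fixed smooth functions on $[1,L]$. Interpolate each function at these atoms. By Newton's formula, the interpolant has degree at most $2r$ and coefficients bounded by a constant. So both integrals, and hence their ratio, are estimated at the rate (12).

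**Sufficiency in (b).** Under the stated condition, (12) shows that every fixed moment is estimated consistently, uniformly over $\mathcal Q$. Both integrands in (11) are continuous on $[1/L,1]\cup[2,L]$, so they are uniform limits of polynomials there. Since $\nu$ has bounded mass, the minimax risk tends to $0$.

**An added coordinate.** In the lower bounds we enforce $\|\gamma\|\ge1/L$ as follows. Take a fixed coordinate $x_j$ that is independent of everything else, and replace $y$ by $y+x_j/\sqrt{\operatorname{Var}x_j}$. This invertible transformation preserves total variation distances and gives $\mathbb Ey^4=12\le L$. We call it *adding the coordinate* $x_j$.

**Lower bound in (a).** First take $\Sigma=\operatorname{diag}(2I_r,I)$, unit Gaussian noise, and $\gamma=(e_1+(1+\delta)e_p)/2$ with $\delta\in\{0,c/\sqrt n\}$. The Kullback–Leibler divergence is $c^2/8$, and the two values of $\kappa$ differ by order $n^{-1/2}$. This gives the term $n^{-1/2}$.

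Now let $\rho_*$ correspond to $\theta_i=2$, and suppose that the minimax risk is $o(\min\{\rho_*,1\})$ along a sequence. Choose $\rho=o(\min\{\rho_*,1\})$ so that the risk is $o(\rho)$. It suffices to find two mixtures at distance $o(1)$ whose values of $\kappa$ differ by order $\rho$. After passing to a subsequence, there are two cases.

If $p/N$ is bounded, fix $r$ principal coordinates of variance $2$, apply Lemma 2 to the background, and add one principal coordinate. The values of $\kappa$ are $1$ and $1/(1+2\rho)$.

If $p/N\to\infty$, use (10) on $p-1$ coordinates, with $k=r$, $\vartheta_l=2$ and $\beta^2=(r+1)\rho$. Add the remaining coordinate, of variance $1$. Then $\|\Sigma\|\le1+8r^2\le L$.

Let $\pi_h$ be the spectral measure of $I+J^h$ at $e_1$, and put $g_h=\int_{[2,L]}z^{-2}d\pi_h$. These numbers depend only on $r$, and $\kappa=\beta^2g_h+O(\beta^4)$ under hypothesis $h$. It remains to show that $g_0\ne g_1$.

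By tridiagonality, $\pi_0$ and $\pi_1$ have the same moments up to order $2r-1$. Let $f$ be the polynomial of degree at most $2r-1$ that interpolates $z^{-2}$ at the $2r$ spikes of the two hypotheses, counted with multiplicity. Then
$$g_0=\int f\,d\pi_0=\int f\,d\pi_1=g_1+\frac{f(1)}{r+1}.$$
The $j$-th divided difference of $z^{-2}$ has sign $(-1)^j$, and all nodes exceed $1$. So every term of Newton's formula for $f(1)$ is positive, and $g_0>g_1$.

**Necessity in (b).** Suppose that $(\sqrt p/n)(1+p/N)^{k_0}$ is bounded away from $0$ along a subsequence. Fix $r$ principal coordinates of variance $2$, and add one of them. Then $\kappa=1/(1+2\|\Pi_V\gamma\|^2)$.

If $\sqrt p/n$ is bounded away from $0$ along a further subsequence, Lemma 2 with a small constant $\rho$ rules out consistency.

Otherwise $\sqrt p/n\to0$, and so $p/N\to\infty$. Put $k=k_0+1$, and let $\mathcal L^0,\mathcal L^1$ be the matrices (10) with unit weights. Apply Lemma 4 to the background with $J^h=-\mathcal L^h/8$, $\vartheta_l=1$ and $\beta=1/2$. Condition (5) holds, and $I/2\preceq\Sigma_c\preceq I$. Moreover,
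$$\|\Pi_V\gamma\|^2=\frac14\sum_{j\ge0}(j+1)\,8^{-j}\,e_1^\top(\mathcal L^h)^je_1 .$$
After changing the signs of alternate coordinates, $0\le\mathcal L^0\le\mathcal L^1$ entrywise. So each term is at least as large for $h=1$ as for $h=0$, and the term $j=2k$ is strictly larger. The two values of $\kappa$ therefore differ by a positive constant, while the distance between the mixtures tends to $0$. ∎
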